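# Rank Aggregation under the Weighted Top-Difference Distance: A Quasi-Polynomial Approximation Scheme for Arbitrary Nonnegative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted top-difference distance compares two rankings through their best elements in every menu, with weights $\boldsymbol\beta$ on menu sizes and $\mu$ on candidates. Aveni, Crippa, and Principi gave a Polynomial-Time Approximation Scheme (PTAS) for its median under two hypotheses: a growth condition on $\boldsymbol\beta$ and a bounded ratio between candidate weights. We remove both at the price of quasi-polynomial time. Our deterministic scheme covers every nonnegative $\mu$ and every $\boldsymbol\beta$ whose position weights are nonnegative and non-increasing, hence every nonnegative $\boldsymbol\beta$. We also strengthen their theorem within polynomial time. Under the growth condition alone, there is a PTAS for all nonnegative $\mu$. For nonnegative $\boldsymbol\beta$, under weaker forms of both hypotheses, there is a PTAS whose exponent does not depend on the accuracy. A PTAS for the whole class remains open.

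## 1. Introduction

Elections, search engines, and recommender systems all have to merge conflicting rankings into one. A standard method is to fix a distance on rankings and return a *median*, a ranking with least total distance to the inputs. The Kendall distance is the classical choice, but it ignores both where a disagreement occurs and which candidates it involves.

Aveni, Crippa, and Principi [1] introduced the weighted top-difference distances to account for both features. Menu weights $\boldsymbol\beta$ determine how much each position matters, and a measure $\mu$ determines how much each candidate matters. Their main algorithmic theorem is a PTAS for the median.

That theorem has two restrictions. First, a growth condition forces the importance of positions to decay geometrically. This excludes the Kendall distance and every distance with menus of bounded size. Second, candidate weights must lie in a fixed interval $[u,U]$, and the exponent of the running time grows with $U/u$. Together, the restrictions ensure that only a bounded number of positions need to be optimized. If either is dropped, every position can matter.

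We give three deterministic algorithms. Each finds a $(1+\epsilon)$-approximate median of $m$ rankings of $n$ candidates. Below, $L$ is the *half-life* of the position weights, defined in §4.2. The growth condition implies $L=O(1)$.

1. **Neither hypothesis (Theorem 7).** For all $\boldsymbol\beta\ge0$ and $\mu\ge0$, the running time is
$$\mathrm{poly}(m,n,1/\epsilon)+\exp\big((\epsilon^{-1}\log n)^{O(\epsilon^{-2})}\big).$$
With a worse dependence on $\epsilon$, the scheme covers every top-difference semimetric with $\mu\ge0$.
2. **No bound on the measure (Theorem 8).** For the same semimetrics, a second algorithm takes time $m^3n^{O(L\log(1/\epsilon))}$. Thus the growth condition alone gives a PTAS.
3. **A fixed exponent (Theorem 9).** If $\boldsymbol\beta\ge 0$ and both $L$ and $\log(U/u)$ are at most $2^{(\log n)^{o(1)}}$, the running time is $\mathrm{poly}(m,n,1/\epsilon)+c(\epsilon)$ for some function $c$.

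Each of the last two results covers all the instances of the PTAS in [1]. To our knowledge, the first is the only subexponential-time approximation scheme for the whole class.

The main tool is an exchange lemma. For a fixed number of voters, placing a segment of the ranking divides the candidates into polylogarithmically many cells. Exchanging candidates within cells raises the cost of the best completion by at most a small fraction of the cost *of that segment*. The bound does not involve the range of the weights.

*Organization of the paper.* §2 discusses earlier work and §3 fixes notation. §4 collects the properties of the distance that we use. §5 presents the algorithms, and §6 lists open questions. All proofs are in the Appendix.

## 2. Literature Review

*Rankings and metrics.* Weighted forms of the Kendall distance were studied by Kumar and Vassilvitskii [15], Farnoud and Milenkovic [10], and Can [5]. Monotone position weights already play a special role in [5, 10]. Nishimura and Ok [17] compare preferences through their choices from menus. The family of [1] adds weights on menu sizes to their construction.

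*Social Choice Theory.* The medians considered here include the Kemeny rule, its setwise versions due to Gilbert, Portoleau, and Spanjaard [11], and the unavailable candidate model of Lu and Boutilier [16]. We refer to [1] for their properties as voting rules.

*Computability.* Finding a Kemeny ranking is NP-hard even for four voters [9]. For any semimetric, the best input ranking is a 2-approximation. Kenyon-Mathieu and Schudy [14] gave a PTAS for the Kemeny rule, which also handles candidate weights of bounded ratio. Karpinski and Schudy [13] extended it to a class of dense ranking problems of fixed arity. For the Kendall distance with arbitrary candidate weights, Carmel, Das, and Nguyen [6] obtain ratios arbitrarily close to $1.9$ in a parallel model. The PTAS of [1] extends that of [16].

We borrow several ideas. Keeping one representative of each class of similar partial solutions is the trimming method of Ibarra and Kim [12]; see also [19]. Compressing only at the nodes of a binary tree is the merge-and-reduce principle, which goes back to Bentley and Saxe [4]. Dynamic programming over sets of candidates is used for exact computation in [3, 11].

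Our reduction to few voters is closely related to the stable coresets of Carmel and Krauthgamer [7, 8]. They show that $O(\epsilon^{-2})$ random points suffice for metrics that embed in $\ell_1$, which includes the case $\boldsymbol\beta\ge0$. In that case we only make the choice deterministic, by the greedy form of Maurey's argument (see [2]). General monotone position weights need a separate proof.

## 3. Mathematical preliminaries

The candidates form the set $[n]$, with $n\ge2$. A ranking $\sigma\in\mathbb S_n$ lists them from best to worst. We write $x>_\sigma y$ if $x$ precedes $y$. The sets of candidates before and after $x$ are $x^{\uparrow,\sigma}$ and $x^{\downarrow,\sigma}$. A *prefix* of $\sigma$ is a set $\{\sigma_1,\dots,\sigma_t\}$ with $0\le t\le n$. For a menu $S\subseteq[n]$, let $M(S,\sigma)$ be the singleton containing its best element.

A profile is a list $V=(v^1,\dots,v^m)$ of rankings. Given a distance $\mathrm d$, put
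$$\mathrm d(\sigma,V):=\sum_j\mathrm d(\sigma,v^j),\qquad \mathrm{OPT}(V):=\min_\sigma \mathrm d(\sigma,V).$$
A ranking $\sigma$ is *$c$-approximate for $V$* if $\mathrm d(\sigma,V)\le c\,\mathrm{OPT}(V)$.

Throughout, $\epsilon\in(0,1/2]$ and $\log$ has base 2. Running times count arithmetic operations and comparisons. For rational data, the numbers involved have length polynomial in the input length and $1/\epsilon$.

## 4. Distances on rankings

### 4.1. Definition

For $\boldsymbol\beta=(\beta_2,\dots,\beta_n)\in\mathbb R^{n-1}$ and $\mu\in\mathbb R_+^n$, the top-difference distance is
$$\mathrm d(\sigma,\pi):=\sum_{S\subseteq[n],\,|S|\ge2}\beta_{|S|}\,\mu\big(M(S,\sigma)\triangle M(S,\pi)\big).$$
Let $f(t):=\sum_{i\ge2}\beta_i\binom t{i-1}$. It is shown in [1, §4.3] that
$$\mathrm d(\sigma,\pi)=\sum_x\mu_x\big(f(|x^{\downarrow,\sigma}|)+f(|x^{\downarrow,\pi}|)-2f(|x^{\downarrow,\sigma}\cap x^{\downarrow,\pi}|)\big).$$

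The *position weights* are $\phi_a:=f(n-a)-f(n-a-1)=\sum_i\beta_i\binom{n-a-1}{i-2}$ for $1\le a<n$. We set $\phi_a:=0$ for $a\ge n$. Define
$$h(t):=\sum_{a>t}\phi_a,\qquad D(A,B):=h(|A|)+h(|B|)-2h(|A\cup B|).$$
Since $h(t)=f(n-1-t)$ for $0\le t<n$, we obtain
$$\mathrm d(\sigma,\pi)=\sum_x\mu_x\,D(x^{\uparrow,\sigma},x^{\uparrow,\pi}).\tag{1}$$
We may therefore specify the distance by $(\boldsymbol\phi,\mu)$.

### 4.2. Parameter space

We call the weights **admissible** if $\mu\in\mathbb R^n_+$ and $\phi_1\ge\dots\ge\phi_{n-1}\ge0$. The latter inequalities hold whenever $\boldsymbol\beta\ge0$.

**Proposition 1.** *If the weights are admissible, then $D$ and $\mathrm d$ are semimetrics. Conversely, if $\mu\in\mathbb R^n_+$ is nonzero and $\mathrm d$ is a semimetric, then the weights are admissible.*

In [1, §4.4], the metric range is described as the set of all positive $\boldsymbol\phi$. Proposition 1 shows that monotonicity is also needed. From now on, all weights are admissible.

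The **half-life** $L$ is the least positive integer such that $h(t+L)\le h(t)/2$ for all $t\ge0$. Always $L<n$. The growth condition of [1] concerns a fixed nonnegative sequence $(\beta_i)_{i\ge2}$ with $\beta_2>0$, and reads
$$\lim_{K\to\infty}\ \sup_{t\ge K\vee2}\ \frac{\sum_{i=2}^{t-K}\beta_i\binom{t-K}{i}}{\sum_{i=0}^{t-2}\beta_{i+2}\binom{t-2}{i}}=0.\tag{G}$$

**Proposition 2.** *Under (G), the half-life of $(\beta_2,\dots,\beta_n)$ is bounded independently of $n$.*

### 4.3. Properties of the cumulative distance

We build rankings from the top and add up their cost in two ways. Fix a profile $W=(w^1,\dots,w^k)$ and write $B^j_x:=x^{\uparrow,w^j}$. Think of $A\subseteq[n]$ as the candidates already placed, and let
$$\rho_j(x,A):=|(B_x^j\cup\{x\})\setminus A|.$$
For $x\notin A$, this is the rank of $x$ among the remaining candidates of voter $j$. Define
$$r(x,A):=\mu_x\sum_j\big(h(|A|)-2h(|A\cup B_x^j|)\big),$$
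$$\kappa(x,A):=\sum_j\ \sum_{y\in B_x^j\setminus A}(\mu_x+\mu_y)\,\phi_{|A|+\rho_j(y,A)}.$$
Up to a constant, $r$ is the contribution of $x$ to (1), summed over voters. The nonnegative quantity $\kappa$ is the cost of the adjacent swaps that bring $x$ to the front of every remaining list.

A *segment from $Q\subseteq[n]$* is a sequence $\alpha=(\alpha_1,\dots,\alpha_s)$ of distinct candidates outside $Q$. We also write $\alpha$ for its set of entries. Put
$$r_Q(\alpha):=\sum_i r(\alpha_i,Q\cup\{\alpha_1,\dots,\alpha_{i-1}\}),$$
and define $\kappa_Q(\alpha)$ in the same way.

**Proposition 3.** *For every ranking $\sigma$,*
$$\mathrm d(\sigma,W)=\kappa_\emptyset(\sigma)=r_\emptyset(\sigma)+\sum_{x,j}\mu_xh(|B_x^j|).$$
*Moreover, $\kappa(x,A')\le\kappa(x,A)$ for all $x\in[n]$ and $A\subseteq A'$.*

## 5. Computational Aspects

### 5.1. Reducing the electorate

The number of voters can be made to depend on $\epsilon$ alone.

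**Proposition 4.** *Let $\delta:=\epsilon/18$. For every profile $V$, there is a profile $W$ of $k=\lceil400\delta^{-6}\rceil$ voters of $V$, repetitions allowed, such that every $(1+\delta)$-approximate ranking for $W$ is $(1+\epsilon)$-approximate for $V$.*

*If $\boldsymbol\beta\ge0$, then $k=\lceil2\delta^{-2}\rceil$ suffices, and $W$ can be found deterministically in time $\mathrm{poly}(m,n,1/\epsilon)$.*

### 5.2. A quasi-polynomial approximation scheme

Fix a profile $W$ of $k$ voters and $\eta\in(0,1/2]$. Call $\mu$ *$\eta$-separated* if any two distinct positive values of $\mu$ differ by a factor greater than $1+\eta$. Rounding achieves this at a loss of a factor $1+\eta$.

For $P\subseteq[n]$, the *completion cost* $J(P)$ is the minimum of $r_P(\tau)$ over all orderings $\tau$ of $[n]\setminus P$. It appears only in the analysis.

Let $\alpha$ be a segment from $Q$, and put
$$P:=Q\cup\alpha,\qquad t:=|P|,\qquad K:=\kappa_Q(\alpha),\qquad\theta:=\frac{\eta K}{kn^2}.$$
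Divide $\mathbb R_+$ into *scales*: the bottom scale $[0,\theta]$, the top scale $(K,\infty)$, and the nonempty sets
$$\big(\theta(1+\eta)^i,\ \theta(1+\eta)^{i+1}\big]\cap[0,K],\qquad i=0,1,\dots$$
For $y\notin P$ and $x\in[n]$, define
$$\omega_j(y):=\mu_y\phi_{t+\rho_j(y,P)},\qquad\Omega_j(x):=\sum_{y\in B^j_x\setminus P}\omega_j(y).$$
We partition $[n]$ in $k+1$ ways.

- Two candidates share a *$0$-block* if their values $\mu_x\phi_{t+1}$ lie in the same scale.
- For $j\in[k]$, two candidates share a *$j$-block* if two conditions hold. Their values $\Omega_j(x)$ lie in the same scale. Their values $\rho_j(x,P)$ are both zero or lie in the same interval $[(1+\eta)^i,(1+\eta)^{i+1})$, with $i$ an integer.

A **cell** is an intersection of one block from each partition. The **signature** of $\alpha$ consists of the $k+1$ partitions and the number of elements of $P$ in each cell.

Both $\Omega_j$ and $\rho_j(\cdot,P)$ are non-decreasing along $w^j$, so the $j$-blocks are intervals of $w^j$. The $0$-blocks are intervals of a fixed ordering by $\mu$. Each partition has at most
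$$b=O\big(\eta^{-1}\log(kn/\eta)\big)\tag{2}$$
blocks, whatever the weights.

**Lemma 5 (Exchange lemma).** *Let $\mu$ be $\eta$-separated, let $\alpha$ be a segment from $Q$, and let $P=Q\cup\alpha$. Suppose that $P'\supseteq Q$ has as many elements as $P$ in every cell of $\alpha$. Then*
$$J(P')\le J(P)+5\eta\,\kappa_Q(\alpha).$$

The algorithm keeps one segment for each signature. Since the error in Lemma 5 is proportional to $\kappa$, it compares segments by $r$ minus a multiple of $\kappa$.

> **Algorithm 1: $\mathrm{Extend}(Q,s)$**
>
> **Input:** $Q\subseteq[n]$ and $1\le s\le n-|Q|$.
>
> 1. If $s=1$, return all segments of length one from $Q$.
> 2. Form all concatenations $\alpha'\alpha''$ with $\alpha'\in\mathrm{Extend}(Q,\lceil s/2\rceil)$ and $\alpha''\in\mathrm{Extend}(Q\cup\alpha',\lfloor s/2\rfloor)$.
> 3. Group them by their signatures as segments from $Q$.
> 4. From each group, keep one segment minimizing $r_Q-5\eta\lceil\log s\rceil\,\kappa_Q$.
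>
> **Output:** the segments kept.

**Proposition 6.** *Let $\delta\in(0,1/2]$. For admissible weights and a profile of $k$ voters, a $(1+\delta)$-approximate ranking can be found deterministically in time $\exp\big((\delta^{-1}\log(kn))^{O(k)}\big)$.*

Together with Proposition 4, this gives our main result.

**Theorem 7.** *For all admissible weights and every profile $V$ of $m$ voters, a $(1+\epsilon)$-approximate ranking can be found deterministically in time*
$$m^{O(\epsilon^{-6})}\exp\big((\epsilon^{-1}\log n)^{O(\epsilon^{-6})}\big).$$
*If $\boldsymbol\beta\ge0$, the time can be reduced to*
$$\mathrm{poly}(m,n,1/\epsilon)+\exp\big((\epsilon^{-1}\log n)^{O(\epsilon^{-2})}\big).$$

The weights are part of the input, and they may vanish or be arbitrarily far apart. In particular, no fixed ratio $c>1$ is NP-hard to achieve for admissible weights, unless every problem in NP can be solved in quasi-polynomial time.

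### 5.3. Polynomial-time approximation schemes

When the half-life is small, the term $h(|A\cup B|)$ in $D(A,B)$ matters only if $A$ and $B$ nearly coincide. Few sets are close to a prefix of some voter. Between such sets, the cost essentially depends on positions alone, and sorting by $\mu$ is nearly optimal. This leads to a shortest-path algorithm.

**Theorem 8.** *For admissible weights of half-life $L$, a $(1+\epsilon)$-approximate ranking can be found deterministically in time*
$$O\big(m^3(n+1)^{4p+1}\big),\qquad p:=L\lceil\log(2+2/\epsilon)\rceil.$$
*In particular, under (G) there is a PTAS valid for all $\mu\in\mathbb R^n_+$.*

If the range of $\mu$ is also controlled, Algorithm 1 can be run on a small subset of the candidates.

**Theorem 9.** *Let $\boldsymbol\beta\ge0$ have half-life $L$, and let $0<u\le\mu_x\le U$ for all $x$. Put $\Lambda:=L\log(2nU/u)$. A $(1+\epsilon)$-approximate ranking can be found deterministically in time*
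$$\mathrm{poly}(m,n,1/\epsilon)+\exp\big((\epsilon^{-1}\log\Lambda)^{O(\epsilon^{-2})}\big).$$
*On any family of instances with $\log\Lambda\le(\log n)^{o(1)}$, the second term is at most $n+c(\epsilon)$ for some function $c$.*

These results apply to familiar distances as follows.

- For the distance of Nishimura and Ok, $\boldsymbol\beta=(1,\dots,1)$ and $L=1$. Theorem 8 gives a PTAS for every nonnegative measure.
- For the unavailable candidate model, $\beta_i=(q-1)^{i-2}$ with $q>1$. Here $\phi_a=q^{n-a-1}$ and $L\le\lceil1/\log q\rceil$. Theorem 8 gives a PTAS for fixed $q$ and any $\mu\ge0$. Theorem 9 gives a fixed exponent when $1/(q-1)$ and $\log(U/u)$ are polylogarithmic in $n$.
- For the setwise Kemeny distances, $\boldsymbol\beta=(1,\dots,1,0,\dots,0)$. Theorem 7 applies with any bound on the menu size and any $\mu\ge0$.
- Theorem 7 also covers position weights such as $\phi_a=1/a$ and $\phi_a=1/\log(a+1)$, with any $\mu\ge0$.

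**Discussion.** The scheme of [1] takes time $O(n^{K+1}mK)$, where $K$ is a truncation depth. For $\boldsymbol\beta=(1,\dots,1)$, this depth is of order $\log(U/(u\epsilon))$. The bound is therefore superpolynomial when $U/u=n$, and the search becomes exhaustive when $U/u=2^n$. Theorem 8 removes $U/u$ from the exponent. On the instances covered by [1], Theorem 9 removes $\epsilon$ from it as well.

## 6. Future research

We have not obtained polynomial time for all admissible weights, and this is the main question left open. Our signatures record polylogarithmically many counts at each of $\lceil\log n\rceil$ levels. A PTAS along these lines would need a much shorter description of the candidates already placed. It would also be useful to combine the fixed exponent of Theorem 9 with the unrestricted measures of Theorem 8. Finally, our dependence on $\epsilon$ is too large for practical use.

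## Appendix

### A. Toolkit lemmas

**Lemma A.1.** *If $\boldsymbol\phi$ is nonnegative and non-increasing, then $D$ is a semimetric.*

*Proof.* Symmetry, nonnegativity, and $D(A,A)=0$ are clear. Moreover,
$$D(A,E)+D(E,B)-D(A,B)=2\big(h(|E|)+h(|A\cup B|)-h(|A\cup E|)-h(|B\cup E|)\big).\tag{3}$$
The difference $h(|E|)-h(|A\cup E|)$ is a sum of $|A\setminus E|$ consecutive position weights. The difference $h(|B\cup E|)-h(|A\cup B\cup E|)$ is a sum of at most as many, starting no earlier, so it is no larger. Since $h(|A\cup B|)\ge h(|A\cup B\cup E|)$, expression (3) is nonnegative. ∎

For a finite set $F$ of real vectors, let $\mathcal R(F):=\mathbb E\max_{z\in F}\sum_i\xi_iz_i$, where the $\xi_i$ are independent uniform signs. This quantity is unchanged by translating or negating $F$. We use two standard facts [18, Lemmas 26.2 and 26.9].

- *Symmetrization.* Let $\widehat{\mathbb E}$ be the average over $k$ independent samples, and let $\mathcal G$ be a finite class of functions. Then $\mathbb E\max_{g\in\mathcal G}(\mathbb E-\widehat{\mathbb E})g\le\frac2k\mathbb E\,\mathcal R(F)$, where $F$ consists of the vectors of values of these functions on the sample.
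- *Contraction.* Applying a $c$-Lipschitz function to every coordinate multiplies $\mathcal R$ by at most $c$.

By contraction and the identity $\min(s,t)=(s+t-|s-t|)/2$, any two families of vectors with a common index $A$ satisfy
$$\mathcal R\{\min(s_A,t_A)\}\le\mathcal R\{s_A\}+\mathcal R\{t_A\},\tag{4}$$
where the minimum is taken coordinatewise.

For $T\in[n-1]$, let $D_T$ be the semimetric $D$ with weights $\phi_a=\mathbf 1_{a\le T}$. Put $\lambda(A):=\max(T-|A|,0)$. Then
$$D_T(A,B)=\lambda(A)+\lambda(B)-2\lambda(A\cup B)=\min\{|A\triangle B|,\ \lambda(A)+\lambda(B)\}.\tag{5}$$
Indeed, if $|A\cup B|\le T$, the middle expression equals $|A\triangle B|$. Otherwise it equals $\lambda(A)+\lambda(B)$, and we have $|B\setminus A|\ge\lambda(A)$ and $|A\setminus B|\ge\lambda(B)$. The middle expression also shows that $|\lambda(A)-\lambda(B)|\le D_T(A,B)$.

**Lemma A.2.** *Fix $A^*\subseteq[n]$, $\delta\in(0,1]$, and $k\ge400\delta^{-6}$. Let $B_1,\dots,B_k$ be independent copies of a random set $B\subseteq[n]$. Put $Z_A(B):=D_T(A,B)-D_T(A^*,B)$ and*
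$$X:=\max_{A\subseteq[n]}\Big((\mathbb E-\widehat{\mathbb E})Z_A-4\delta D_T(A,A^*)\Big).$$
*Then $\mathbb EX\le5\delta\,\mathbb ED_T(A^*,B)$.*

*Proof.* Write $Y:=D_T(A^*,B)$, $\bar y:=\mathbb EY$, and $a:=D_T(A,A^*)$. The triangle inequality gives $a-2\min(a,Y)\le Z_A\le a$. Hence $|Z_A|\le a$ and
$$(\mathbb E-\widehat{\mathbb E})Z_A\le2\widehat{\mathbb E}\min(a,Y).\tag{6}$$
In particular, $X\le2\widehat{\mathbb E}Y$, which settles the case $\bar y=0$.

Assume $\bar y>0$ and put $R:=\bar y/\delta^2$, so that $\Pr(Y>R)\le\delta^2$. Let $\mathcal E$ be the event that at most $\delta k$ samples have $Y>R$. By Markov's inequality,
$$\Pr(\mathcal E^c\mid B_i)\le\frac{1+k\delta^2}{\delta k}\le2\delta$$
for each $i$. Therefore $\mathbb E[X\mathbf 1_{\mathcal E^c}]\le4\delta\bar y$.

Suppose that $\mathcal E$ holds. If $a>R$, then $\delta a\ge\bar y\ge\mathbb E\min(R,Y)$, and (6) gives
$$(\mathbb E-\widehat{\mathbb E})Z_A-4\delta a\le2\widehat{\mathbb E}\min(R,Y)-2\delta a\le S_1:=2\big|(\widehat{\mathbb E}-\mathbb E)\min(R,Y)\big|.$$
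If $a\le R$, the part $Z_A\mathbf 1_{Y>R}$ contributes at most $(\delta^2+\delta)a$, so
$$(\mathbb E-\widehat{\mathbb E})Z_A-4\delta a\le S_2:=\max_{A:\,D_T(A,A^*)\le R}(\mathbb E-\widehat{\mathbb E})(Z_A\mathbf 1_{Y\le R}).$$
Both $S_1$ and $S_2$ are nonnegative, the latter because $Z_{A^*}=0$. A variance bound gives $\mathbb ES_1\le2R/\sqrt k$.

To bound $S_2$, fix the sample and retain the indices $i$ with $D_T(A^*,B_i)\le R$. For $a\le R$, we then have $D_T(A,B_i)\le2R$. By (5),
$$D_T(A,B_i)=\min\big\{\psi(e^{-|A\triangle B_i|/R}),\ \lambda(A)+\lambda(B_i)\big\},$$
where $\psi(s):=-R\ln\max(s,e^{-2})$ is $e^2R$-Lipschitz.

The matrix $(e^{-|A\triangle B|/R})_{A,B}$ is a tensor power of a positive semidefinite $2\times2$ matrix with unit diagonal. It is thus the Gram matrix of unit vectors $e_A$. By Cauchy–Schwarz,
$$\mathcal R\{(\langle e_A,e_{B_i}\rangle)_i\}\le\mathbb E\Big\|\sum_i\xi_ie_{B_i}\Big\|\le\sqrt k.$$
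So the first family in the minimum has $\mathcal R\le e^2R\sqrt k$. The second has $\mathcal R\le R\sqrt k$, because $|\lambda(A)-\lambda(A^*)|\le R$.

By (4), translation invariance, and symmetrization, $\mathbb ES_2\le18R/\sqrt k$. Altogether,
$$\mathbb EX\le4\delta\bar y+20R/\sqrt k\le5\delta\bar y.\qquad∎$$

### B. Proofs in §4

*Proof of Proposition 1.* The first claim follows from Lemma A.1 and (1).

For the converse, choose $y$ with $\mu_y>0$. Two rankings that differ by swapping $x$ and $y$ in positions $a,a+1$ are at distance $(\mu_x+\mu_y)\phi_a$. Hence $\phi_a\ge0$.

For $a\le n-2$, take rankings $\sigma,\sigma',\pi$ that agree outside positions $a,a+1,a+2$. In these positions, let them read $(x,y,z)$, $(y,x,z)$, and $(z,y,x)$, respectively. Applying (3) to each candidate, only $y$ contributes, and
$$0\le\mathrm d(\sigma,\sigma')+\mathrm d(\sigma',\pi)-\mathrm d(\sigma,\pi)=2\mu_y(\phi_a-\phi_{a+1}).\qquad∎$$

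*Proof of Proposition 2.* Choose $K\ge1$ for which the supremum in (G) is at most $1/2$. For $t>K$, the numerator is at least $f(t-K-1)$, since $\binom{t-K}{i}\ge\binom{t-K-1}{i-1}$. The denominator equals $f(t-1)-f(t-2)\le f(t-1)$. Thus $f(s-K)\le f(s)/2$ for all $s\ge K$.

Now $h(t)=f(n-1-t)$ for $t\le n-1$, and $h$ vanishes afterwards. Hence $L\le K$. ∎

*Proof of Proposition 3.* The identity involving $r$ is (1).

For the identity involving $\kappa$, fix a voter, drop the index $j$, and put $A_x:=x^{\uparrow,\sigma}$. As $y$ runs through $B_x\setminus A_x$, the rank $\rho(y,A_x)$ takes the values $1,\dots,|B_x\setminus A_x|$. Therefore
$$h(|A_x|)-h(|A_x\cup B_x|)=\sum_{y\in B_x\setminus A_x}\phi_{|A_x|+\rho(y,A_x)}.$$
As $x$ runs through $A_y\setminus B_y$ in the order $\sigma$, the number $|A_x|+\rho(y,A_x)=|A_x\cup B_y|+1$ takes the values $|B_y|+1,\dots,|A_y\cup B_y|$. Therefore
$$h(|B_y|)-h(|A_y\cup B_y|)=\sum_{x\in A_y\setminus B_y}\phi_{|A_x|+\rho(y,A_x)}.$$
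The conditions $y\in B_x\setminus A_x$ and $x\in A_y\setminus B_y$ are equivalent. Multiply the two identities by $\mu_x$ and $\mu_y$, respectively, and sum over candidates and voters. This gives $\mathrm d(\sigma,W)=\kappa_\emptyset(\sigma)$.

Finally, enlarging $A$ removes terms from $\kappa(x,A)$. In each remaining term, the index $|A|+\rho_j(y,A)=|A\cup B_y^j\cup\{y\}|$ cannot decrease. Since $\boldsymbol\phi$ is nonnegative and non-increasing, $\kappa(x,A)$ cannot increase. ∎

### C. Proofs in §5.1

*Proof of Proposition 4.* Write $F(\sigma):=\mathrm d(\sigma,V)/m$ and $\widehat F(\sigma):=\mathrm d(\sigma,W)/k$. Let $\sigma^*$ minimize $F$, and put $F^*:=F(\sigma^*)$. Any $(1+\delta)$-approximate ranking $\sigma$ for $W$ satisfies
$$\widehat F(\sigma)-\widehat F(\sigma^*)\le\delta\widehat F(\sigma^*).\tag{7}$$

*Admissible weights.* Draw the voters of $W$ independently and uniformly from $V$. We have $D=\sum_{T=1}^{n-1}(\phi_T-\phi_{T+1})D_T$, with nonnegative coefficients.

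For each $x$ and $T$, apply Lemma A.2 with $A^*=x^{\uparrow,\sigma^*}$ and $B=x^{\uparrow,v}$, where $v$ is a uniform voter. Let $X$ be the sum of the resulting variables, weighted by $\mu_x(\phi_T-\phi_{T+1})$. By (1), $\mathbb EX\le5\delta F^*$, and every ranking $\sigma$ satisfies
$$F(\sigma)-F^*\le\widehat F(\sigma)-\widehat F(\sigma^*)+4\delta\,\mathrm d(\sigma,\sigma^*)+X.$$
Since $\mathbb E\widehat F(\sigma^*)=F^*$, some $W$ has $X+\delta\widehat F(\sigma^*)\le6\delta F^*$. Fix such a $W$. The triangle inequality gives $\mathrm d(\sigma,\sigma^*)\le F(\sigma)+F^*$. Hence (7) implies
$$F(\sigma)\le\frac{1+10\delta}{1-4\delta}F^*\le(1+\epsilon)F^*.$$

*Nonnegative $\boldsymbol\beta$.* Let $\Phi(\sigma)$ be the vector with coordinates $\sqrt{\beta_{|S|}\mu_x}\,\mathbf 1_{x\in M(S,\sigma)}$, indexed by pairs $(S,x)$ with $|S|\ge2$. Then $\mathrm d(\sigma,\pi)=\|\Phi(\sigma)-\Phi(\pi)\|^2$.

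Translate $\Phi$ so that its average over $V$ is zero, and let $s^2$ be the average of $\|\Phi(v)\|^2$ over $V$. Then $F(\sigma)=\|\Phi(\sigma)\|^2+s^2$. In particular, $s^2\le F^*$.

Set $S_0:=0$. For $i=1,\dots,k$, choose a voter $w^i$ of $V$ minimizing $\|S_{i-1}+\Phi(w^i)\|^2+\|\Phi(w^i)\|^2$, and put $S_i:=S_{i-1}+\Phi(w^i)$. The minimized expression has average $\|S_{i-1}\|^2+2s^2$ over $V$. It follows that
$$\|S_k\|^2+\sum_i\|\Phi(w^i)\|^2\le2ks^2.$$
The inner products needed are explicit linear combinations of distances between voters, so the selection takes polynomial time.

Put $c:=\frac1k\sum_i\|\Phi(w^i)\|^2-s^2$. Then $c\le s^2$ and $\|S_k/k\|\le\delta s$. For every $\sigma$,
$$|\widehat F(\sigma)-F(\sigma)-c|=2|\langle\Phi(\sigma),S_k/k\rangle|\le2\delta s\|\Phi(\sigma)\|\le\delta F(\sigma).$$
Thus $\widehat F(\sigma^*)\le3F^*$. If $\sigma$ satisfies (7), then
$$(1-\delta)F(\sigma)\le\widehat F(\sigma)-c\le\widehat F(\sigma^*)-c+3\delta F^*\le(1+4\delta)F^*.$$
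Hence $F(\sigma)\le(1+\epsilon)F^*$. ∎

### D. Proofs in §5.2

*Proof of Lemma 5.* We use the notation of §5.2 and abbreviate $\rho_j(x):=\rho_j(x,P)$. Let $Z:=P\setminus P'$. Since $Q\subseteq P'$, we have $Z\subseteq\alpha$. For $z\in Z$, put $G_j(z):=h(t)-h(t+\rho_j(z))$. The definition of $\kappa$ and its monotonicity give
$$\sum_{z\in Z}\sum_j\big(\Omega_j(z)+\mu_zG_j(z)\big)=\sum_{z\in Z}\kappa(z,P)\le K.\tag{8}$$

Match each $z\in Z$ with an element $z'\in P'\setminus P$ of the same cell, bijectively. Let $\iota$ be the involution that exchanges matched candidates and fixes all others. It preserves every block, and $\iota(P)=P'$.

*Step 1: weights of matched candidates.* Since $z'\notin P$, we have $\rho_j(z')\ge1$. As $z$ lies in the same $j$-block, $\rho_j(z)\ge1$ too. Thus $G_j(z)\ge\phi_{t+1}$, and (8) gives $\mu_z\phi_{t+1}\le K$.

The common scale of $\mu_z\phi_{t+1}$ and $\mu_{z'}\phi_{t+1}$ is therefore not the top one. Because $\mu$ is $\eta$-separated,
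$$\mu_z=\mu_{z'}\qquad\text{or}\qquad\max(\mu_z,\mu_{z'})\,\phi_{t+1}\le\theta.\tag{9}$$

*Step 2: transferring a completion.* Let $\tau$ attain $J(P)$. Applying $\iota$ to its entries gives an ordering of $[n]\setminus P'$. For $y\notin P$, let $A_y$ consist of $P$ and the predecessors of $y$ in $\tau$. In the new completion, the set placed before $\iota(y)$ is $\iota(A_y)$. Put
$$N_j(y):=|A_y\cup B_y^j|,\qquad N'_j(y):=|\iota(A_y)\cup B^j_{\iota(y)}|.$$
Then
$$J(P')\le\sum_{y\notin P}\mu_{\iota(y)}\sum_j\big(h(|A_y|)-2h(N'_j(y))\big).$$
Each inner sum has absolute value at most $kh(t)\le kn\phi_{t+1}$. By (9), replacing every $\mu_{\iota(y)}$ by $\mu_y$ changes the total by at most $kn^2\theta=\eta K$. Therefore
$$J(P')-J(P)\le\eta K+2\sum_j\sum_{y\notin P}\mu_y\big(h(N_j(y))-h(N'_j(y))\big).\tag{10}$$

Call a pair $(y,x)$ of candidates outside $P$ *$j$-reversed* if $y>_{w^j}x$ and $\iota(x)>_{w^j}\iota(y)$. We have
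$$N_j(y)=|A_y|+|\{x\notin A_y:x>_{w^j}y\}|,$$
$$N'_j(y)=|A_y|+|\{x\notin A_y:\iota(x)>_{w^j}\iota(y)\}|.$$
So $N'_j(y)-N_j(y)$ is at most the number of $j$-reversed pairs with first entry $y$.

Also, $N_j(y)+1\ge|P\cup B_y^j|+1=t+\rho_j(y)$. Each unit increase beyond $N_j(y)$ therefore lowers $\mu_yh$ by at most $\omega_j(y)$. Hence (10) yields
$$J(P')-J(P)\le\eta K+2\sum_j\ \sum_{(y,x)\ j\text{-reversed}}\omega_j(y).\tag{11}$$

*Step 3: bounding the reversed pairs.* The $j$-blocks are intervals of $w^j$ preserved by $\iota$. Thus the two entries of a $j$-reversed pair share a $j$-block, and at least one of them is some $z'$. Fix $z\in Z$ and $j$, and let $I$ be the $j$-block containing $z$ and $z'$.

Consider first the pairs $(y,z')$. Their total weight is at most $\Omega_j(z')-\Omega_j(x_0)$, where $x_0$ is the first element of $I$. Both values lie in the scale of $\Omega_j(z)$, which by (8) is not the top one. So this weight is at most $\theta+\eta\Omega_j(z)$.

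Consider next the pairs $(z',x)$. Let $\rho\ge1$ be the least value of $\rho_j$ on $I$. All its values on $I$ are below $(1+\eta)\rho$, and distinct candidates outside $P$ have distinct ranks. There are therefore at most $\eta\rho$ such pairs. Their total weight is at most
$$\eta\rho\,\mu_{z'}\phi_{t+\rho}\le\eta\mu_{z'}G_j(z)\le\eta\mu_zG_j(z)+\eta n\theta.$$
The first inequality uses $\rho\le\rho_j(z)$ and the monotonicity of $\boldsymbol\phi$. The second uses (9) and $G_j(z)\le n\phi_{t+1}$.

Now sum over $z$ and $j$. By (8) and $1+\eta n\le n$, the double sum in (11) is at most
$$\eta K+nk(1+\eta n)\theta\le2\eta K.$$
Hence $J(P')-J(P)\le5\eta K$. ∎

*Proof of Proposition 6.* Put $\ell:=\lceil\log n\rceil$ and $\eta:=\delta/(11\ell)$.

*Rounding.* Scan the positive values of $\mu$ in increasing order and keep the first. If a later value is at most $1+\eta$ times the last value kept, lower it to that value. Otherwise keep it. The resulting measure $\tilde\mu$ is $\eta$-separated and satisfies $\tilde\mu\le\mu\le(1+\eta)\tilde\mu$. By (1), the two distances obey the same inequalities. We run $\mathrm{Extend}(\emptyset,n)$ with $\tilde\mu$ and output the best ranking returned.

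*Correctness.* With all quantities computed from $\tilde\mu$, define
$$\mathrm{Reg}_Q(\alpha):=r_Q(\alpha)+J(Q\cup\alpha)-J(Q).$$
Both $\mathrm{Reg}$ and $\kappa$ are additive under concatenation. We claim that $\mathrm{Extend}(Q,s)$ returns some $\alpha$ with
$$\mathrm{Reg}_Q(\alpha)\le5\eta\lceil\log s\rceil\,\kappa_Q(\alpha).\tag{12}$$

For $s=1$, take the first entry of an optimal completion of $Q$.

For $s>1$, put $c:=5\eta\lceil\log s\rceil$. Both halves have length at most $2^{\lceil\log s\rceil-1}$. By induction and additivity, line 2 forms a segment $\alpha$ with $\mathrm{Reg}_Q(\alpha)\le(c-5\eta)\kappa_Q(\alpha)$. Let $\gamma$ be the segment kept from its group. Line 4 and Lemma 5 give
$$\begin{aligned}\mathrm{Reg}_Q(\gamma)-c\,\kappa_Q(\gamma)&=r_Q(\gamma)-c\,\kappa_Q(\gamma)+J(Q\cup\gamma)-J(Q)\\&\le r_Q(\alpha)-c\,\kappa_Q(\alpha)+J(Q\cup\alpha)+5\eta\,\kappa_Q(\alpha)-J(Q)\\&\le0.\end{aligned}$$
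This proves (12).

For a full ranking $\sigma$, Proposition 3 shows that $\kappa_\emptyset(\sigma)$ is its cost and $\mathrm{Reg}_\emptyset(\sigma)$ is its excess over the optimum. Accounting for the rounding, the approximation ratio is at most
$$\frac{1+\eta}{1-5\eta\ell}\le\frac{11+\delta}{11-5\delta}\le1+\delta.$$

*Running time.* A signature is specified by at most $(k+1)b$ interval endpoints and at most $b^{k+1}$ counts. Every returned list thus has length at most
$$N:=(n+1)^{(k+1)b+b^{k+1}}.$$
Each call makes at most $N+1$ recursive calls and examines at most $N^2$ concatenations. The recursion has depth $\ell$, so the total time is $N^{O(\ell)}=\exp(O(b^{k+1}\log^2n))$. By (2), this is $\exp\big((\delta^{-1}\log(kn))^{O(k)}\big)$. ∎

*Proof of Theorem 7.* Take $\delta$ and $k$ from Proposition 4. For general admissible weights, apply Proposition 6 to each of the $m^k$ possible profiles $W$, and return the output that is best for $V$. If $\boldsymbol\beta\ge0$, construct $W$ by Proposition 4 and apply Proposition 6 once. ∎

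### E. Proofs in §5.3

*Proof of Theorem 8.* Put $\delta:=1/(2+2/\epsilon)$, so that $h(t+p)\le\delta h(t)$ for all $t\ge0$. Call $A\subseteq[n]$ an *anchor* if some prefix $B$ of some voter satisfies $|A\setminus B|<p$ and $|B\setminus A|<p$. There are at most $m(n+1)^{2p-1}$ anchors, including $\emptyset$ and $[n]$.

Let $D^+(A,B):=h(|A|)+h(|B|)$, so that $D\le D^+$. Suppose that $A$ is not an anchor and $B$ is a prefix of a voter. Then $|A\cup B|\ge|A|+p$ or $|A\cup B|\ge|B|+p$. In either case $h(|A\cup B|)\le\delta D^+(A,B)$, and so
$$D^+(A,B)\le\frac{D(A,B)}{1-2\delta}=(1+\epsilon)D(A,B).\tag{13}$$

Build an acyclic graph on the anchors. For each pair $A\subsetneq A'$ and each $x\in A'\setminus A$, add an arc from $A$ to $A'$. It represents the segment that places $x$ first, followed by the rest of $A'\setminus A$ in non-decreasing order of $\mu$. Its length is
$$\sum_{y\in A'\setminus A}\mu_y\sum_jD(A_y,y^{\uparrow,v^j}),$$
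where $A_y$ consists of $A$ and the predecessors of $y$ in the segment. By (1), a path from $\emptyset$ to $[n]$ represents a ranking whose cost is the length of the path. We return a shortest path. Each arc takes $O(mn^2)$ operations, which gives the stated running time.

Let $\sigma^*$ be optimal, and let $A\subsetneq A'$ be consecutive anchors among its prefixes. Take the arc from $A$ to $A'$ that starts with the same candidate $x$ as the corresponding segment of $\sigma^*$. The contribution of $x$ is the same in both segments.

For the other candidates, replace $D$ by $D^+$. Their total contribution becomes $m\sum_y\mu_yh(|A_y|)$ plus a term independent of their order. Since $h$ is non-increasing, the order used by the arc minimizes this sum. In $\sigma^*$, none of their predecessor sets is an anchor, so (13) applies to all of them.

The arc therefore has length at most $1+\epsilon$ times the contribution of $A'\setminus A$ to the cost of $\sigma^*$. Summing over consecutive anchors proves the approximation guarantee. The last assertion follows from Proposition 2. ∎

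*Proof of Theorem 9.* Construct $W$ by Proposition 4, with $\delta=\epsilon/18$ and $k=\lceil2\delta^{-2}\rceil$. It suffices to find a $(1+\delta)$-approximate ranking for $W$. If all voters of $W$ coincide, return their ranking.

*Removing the common beginning.* Consider the longest initial sequence shared by all voters of $W$. Moving this sequence to the top of a ranking does not increase its cost. Indeed, its entries then have $\kappa=0$, and all other predecessor sets only grow, so Proposition 3 applies.

We place this sequence first, delete its entries, and shift the position weights accordingly. The weights remain admissible, and the half-life does not increase. We may thus assume that the voters do not all share their top candidate. The first step of any ranking then gives
$$\mathrm{OPT}(W)\ge\min_x\kappa(x,\emptyset)\ge2u\phi_1\ge2u\,h(0)/n.$$

*Truncating the weights.* As in [1, 16], we ignore positions beyond a suitable depth. Put
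$$H:=L\Big\lceil\log\frac{2kn^2U}{u\delta}\Big\rceil,\qquad\phi'_a:=\phi_a\mathbf 1_{a\le H}.$$
The new weights are admissible. Let $\mathrm d'$, $h'$, and $r'$ be the corresponding quantities.

Each $D(A,B)$ is the sum of two runs of consecutive position weights, and truncation reduces each run by at most $h(H)$. By the definition of $L$, we have $h(H)\le u\delta\,h(0)/(2kn^2U)$. Hence every ranking $\sigma$ satisfies
$$0\le\mathrm d(\sigma,W)-\mathrm d'(\sigma,W)\le2knU\,h(H)\le\tfrac\delta2\,\mathrm{OPT}(W).$$
It is therefore enough to find a $(1+\delta/2)$-approximate ranking for $\mathrm d'$.

*Discarding candidates.* If $n\le(k+1)H$, apply Proposition 6 directly. Otherwise, call a candidate *remote* if no voter of $W$ ranks it among the first $H$. Let $S$ consist of all non-remote candidates and the $H$ lightest remote ones. Then $H<|S|\le(k+1)H$.

Since $h'(t)=0$ for $t\ge H$, only the first $H$ entries of a ranking contribute to $r'_\emptyset$. A remote candidate $x$ has $r'(x,A)=k\mu_xh'(|A|)$, and it belongs to no set $B_y^j$ of size less than $H$. Exchanging a remote candidate among the first $H$ with a later remote candidate of no greater weight thus cannot increase the cost. So some optimal ranking for $\mathrm d'$ has its first $H$ entries in $S$. We may assume that it ranks all of $S$ first.

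Restricting the voters to $S$ preserves their first $H$ entries. By (1), the truncated cost of a ranking of $S$ in the restricted instance equals the $\mathrm d'$-cost of that ranking followed by the discarded candidates. Applying Proposition 6 on $S$, with accuracy $\delta/2$, gives the required ranking.

Finally, $\log\big(k(k+1)H\big)=O(\log\Lambda+\log(1/\epsilon))$, which yields the stated running time. If $\log\Lambda\le(\log n)^{o(1)}$, then for each fixed $\epsilon$ the exponential term is at most $n$ for all sufficiently large $n$. For the remaining values of $n$, it is bounded by a function of $\epsilon$. ∎
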